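# The Bi-Level Lasso Counts Features: Identifiability and Its Limits in Sparse Multi-Task Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Lachapelle et al. (2023) proved that an $L_{2,0}$ constraint on task-specific predictors disentangles a shared representation. Their algorithm instead minimizes the training error of an inner group Lasso. We ask what this second objective identifies. As the regularization vanishes, it tends to a discontinuous functional which, on white features, is exactly the $L_{2,0}$ count. For uncorrelated factors, sparse Gaussian tasks and small positive regularization, we prove that its global minimizers among all nonlinear encoders are exactly the disentangled ones. For arbitrarily correlated factors, it retains a local minimizer near the ground truth. Global identifiability has a limit: with $m$ equicorrelated factors, the critical correlation has order $m^{-1/2}$. Moving the penalty to the outer problem causes failure already above $m^{-2/3}$.

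## 1 Introduction

Prediction tasks often depend on only a few of the factors that explain the data. Lachapelle et al. (2023) turned this into an identifiability theorem: an encoder that solves enough sparse tasks with maximally sparse linear predictors is disentangled, even when the factors are dependent. Their practical method, *inner-Lasso*, fits each task by a group Lasso on batch-normalized features. It then trains the encoder on the *unpenalized* error of these fits.

Their theorem does not cover this method. Since the method is obtained by convex relaxation, one might expect it to follow the theory of $\ell_1$ dictionary learning, with factors in the role of atoms. Yet in that theory, strong correlations destroy even local identifiability (Wu & Yu, 2018), whereas inner-Lasso was observed to tolerate them.

In this work, we show that inner-Lasso obeys a different theory. The error of a Lasso fit is its shrinkage, and an active coefficient is shrunk by the same amount however large it is. The outer loss therefore depends on which coefficients are active.

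### 1.1 Contributions

1. We identify the small-regularization limit of inner-Lasso and relate it to the $L_{2,0}$ count (Section 2).
2. We prove exact global identifiability for uncorrelated factors, for any number of outputs and under the original support condition (Theorem 3.1). To our knowledge, this is the first global guarantee for this objective.
3. We prove local identifiability at every correlation level (Theorem 3.2).
4. We give a sufficient condition and a necessary condition for global identifiability, both in terms of one dimension-free measure of correlation (Theorem 3.3).
5. We show that regularizing the inner problem can succeed where regularizing the outer problem fails (Proposition 3.5).

### 1.2 Background

Let $\mathcal H$ be the Hilbert space of centered, square-integrable functions of the input $x$. An *encoder* is a tuple $h=(h_1,\dots,h_m)$ of unit vectors of $\mathcal H$, with $m\ge2$. This models an arbitrary nonlinear network followed by batch normalization. The ground-truth encoder $z$ has a positive definite correlation matrix $\Sigma$.

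**Definition 1.1.** Let $d(h)^2$ be the minimum of $\sum_j\|h_j-z'_j\|^2$ over signed permutations $z'$ of $z$. We call $h$ *disentangled* if $d(h)=0$.

This is the usual definition restricted to normalized features. In terms of the mean correlation coefficient, $d^2=2m(1-\mathrm{MCC})$.

**Notation.** We write $|\cdot|$ for Euclidean norms and $\|\cdot\|$ for the norm of $\mathcal H^k$. For $v\in\mathcal H^k$ and $g\in\mathcal H$, the product $\langle v,g\rangle\in\mathbb R^k$ is taken componentwise. The columns of $W,A,C$ are $W_j,a_j,c_j$. We set $\|W\|_{2,1}=\sum_j|W_j|$, and $\|W\|_{2,0}$ is the number of nonzero columns. The letter $Z$ denotes an independent standard Gaussian.

## 2 Bi-Level Training Turns the Convex Penalty Back into a Count

A task is a random matrix $W\in\mathbb R^{k\times m}$ with finite second moments. Its labels are $Wz(x)$ plus independent centered noise, and all tasks share the law of $x$. With squared loss, the population version of inner-Lasso (Problem (6) of Lachapelle et al.) minimizes
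$$R_\lambda(h):=\mathbb E\|Wz-\hat Wh\|^2,\qquad \hat W\in\arg\min_{\tilde W}\ \tfrac12\|Wz-\tilde Wh\|^2+\lambda\|\tilde W\|_{2,1}.\tag{1}$$

Suppose $z=Ah$ for a matrix $A$, which is necessarily invertible, and let $\Gamma$ be the Gram matrix of $h$. Call $C\in\mathbb R^{k\times m}$ *admissible* for $W$ if
$$c_j=Wa_j/|Wa_j|\ \text{ when } Wa_j\ne0,\qquad |c_j|\le1\ \text{ otherwise.}$$
Define
$$J(h):=\mathbb E\min_{C\text{ admissible}}\operatorname{tr}(C\Gamma^{-1}C^\top).\tag{2}$$
Equivalently, $J(h)=\mathbb E\|v\|^2$, where the *certificate* $v\in\mathcal H^k$ is the shortest vector for which the $c_j=\langle v,h_j\rangle$ are admissible. If no such $A$ exists, set $J(h)=\infty$.

**Proposition 2.1.** For every encoder, $R_\lambda(h)/\lambda^2$ increases to $J(h)$ as $\lambda\downarrow0$.

This follows from the known convergence of the rescaled Lasso residual to the minimal-norm certificate (Fuchs, 2004; Duval & Peyré, 2015). Appendix A gives a proof. Our subject is the minimization of $J$ over encoders.

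**White features.** If $\Gamma=I$, the free columns of $C$ vanish at the optimum, so
$$J(h)=\mathbb E\|WA\|_{2,0}.$$
The bi-level structure thus undoes the convex relaxation.

**General features.** Batch normalization fixes only the diagonal of $\Gamma$. An encoder may therefore give up sparsity in exchange for a better Gram matrix. The next section studies when this pays off.

## 3 Disentanglement via the Bi-Level Lasso

### 3.1 Tasks and correlations

Let $S=\{i:W_i\neq0\}$, and let $\mathcal S$ be the family of supports with positive probability. Our main example is the Bernoulli–Gaussian model $\mathrm{BG}(p)$, with $0<p<1$, which Lachapelle et al. use in their experiments. In it, $k=1$ and the weights are $w_i=\xi_iZ_i$, with independent $\xi_i\sim\mathrm{Bernoulli}(p)$ and $Z_i\sim\mathcal N(0,1)$.

We measure correlation by
$$\mu:=\max_{i\ne l}|\Sigma_{il}|,\qquad \nu:=\max_i\sum_{l\ne i}\Sigma_{il}^2 .$$
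Inner-Lasso is *consistent* if $d\to0$ uniformly over the global minimizers of $R_\lambda$ as $\lambda\to0$. It is *inconsistent* if there is $\varepsilon>0$ such that all global minimizers have $d\geq\varepsilon$ for all small $\lambda$.

### 3.2 Main identifiability results

The assumptions are stated in Section 3.3, and the proofs are in Appendix B.

**Theorem 3.1 (Exact disentanglement).** Let $\Sigma=I$ and let Assumptions 2 and 3 hold. There is $\lambda_0>0$ such that, for $0<\lambda<\lambda_0$, the global minimizers of $R_\lambda$ are exactly the disentangled encoders.

**Theorem 3.2 (Local disentanglement at any correlation).** Under Assumptions 1 and 2, there is $\varepsilon_0>0$ such that the minimizers of $R_\lambda$ over $\{d\le\varepsilon_0\}$ satisfy $d\to0$ as $\lambda\to0$. In particular, they are local minimizers of $R_\lambda$ for small $\lambda$.

**Theorem 3.3 (How much correlation is tolerated).** Let tasks follow $\mathrm{BG}(p)$.

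(i) Suppose $p\le1/8$ and $\nu\le10^{-7}p$. If $\Sigma^{-1}$ is diagonally dominant, inner-Lasso is consistent. Diagonal dominance can be replaced by the two conditions $\Sigma\succeq I/4$ and $32\nu\log(10^5m^2/p^2)\le1$.

(ii) If $\Sigma^{-1}$ is diagonally dominant and $\nu>160/(p^2(1-\mu)^2)$, inner-Lasso is inconsistent.

The idea behind (ii) is that regressing one factor out of the others makes a single coefficient dense. This has a bounded cost, while the improved Gram matrix saves an amount proportional to $\nu$. Part (i) shows that no encoder can profit when $\nu$ is small. We have not optimized the constants.

### 3.3 Assumptions

**Assumption 1 (Generic weights).** For $S\in\mathcal S$ and $a\in\mathbb R^m$ with $a_S\ne0$, we have $Wa\ne0$ almost surely given $S$.

This is Assumption 3.5 of Lachapelle et al. It requires neither independence nor symmetry.

**Assumption 2 (Separating supports).** For all $i\ne j$, some $S\in\mathcal S$ contains $i$, excludes $j$, and satisfies $\|\Sigma_{SS}^{-1}\Sigma_{Sl}\|_1<1$ for all $l\notin S$.

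The inequality is the irrepresentable condition (Zhao & Yu, 2006), required here for only one support per pair. When $\Sigma=I$, Assumption 2 is exactly Assumption 3.6 of Lachapelle et al. It holds for *every* $\Sigma$ if $\mathcal S$ contains the singletons, as in $\mathrm{BG}(p)$.

**Assumption 3 (Balanced Gaussian tasks).** Given $S$, the entries of $W_{:S}$ are independent standard Gaussians, and $\mathbb P(i\in S)=p$ for all $i$.

The events $\{i\in S\}$ may be arbitrarily dependent, and $p$ may be close to 1.

Finally, $\Omega:=\Sigma^{-1}$ is *diagonally dominant* if $\sum_{l\ne i}|\Omega_{il}|\le\Omega_{ii}$ for all $i$. This covers both covariance families of the original paper: $\Sigma_{il}=\rho^{|i-l|}$, and the *equicorrelated* family $\Sigma_{il}=\rho\in[0,1)$ for $i\ne l$.

### 3.4 Regularizing the inner or the outer problem

**Corollary 3.4.** Consider equicorrelated factors and $\mathrm{BG}(p)$ tasks with $p\le1/8$. Inner-Lasso is consistent if $(m-1)\rho^2\le10^{-7}p$, and inconsistent if $(m-1)\rho^2>640/p^4$.

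Failure also occurs in low dimension. The proof gives inconsistency for $m=6$ and $p=1/2$, the values in the original experiments, whenever $\rho>2/3$. This does not contradict those experiments, which use gradient descent and a tuned $\lambda$.

Lachapelle et al. also propose *outer-Lasso*, which fits tasks by least squares and adds $\lambda\,\mathbb E\|\hat W\|_{2,1}$ to the outer loss. They find that the two methods perform similarly. Their minimizers can nevertheless differ.

**Proposition 3.5.** Fix $p$, and consider equicorrelated factors with $\rho\to0$ and $m\rho^{3/2}\to\infty$. Under $\mathrm{BG}(p)$, for all large $m$ and every $\lambda>0$, no disentangled encoder minimizes the outer-Lasso loss.

Hence, for $p\le1/8$ and $m^{-2/3}\ll\rho\ll m^{-1/2}$, inner-Lasso succeeds while outer-Lasso fails. The two also differ locally. By Wu & Yu (2018, Theorem 1), $z$ is not a local minimizer of outer-Lasso once $\rho>(1-p)/\sqrt{p(m-1)}$. Theorem 3.2 holds for every $\rho<1$.

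## 4 Related Work

**Disentanglement from sparse tasks.** Fumero et al. (2023), Zheng et al. (2026) and Park et al. (2026) develop identifiability through task sparsity further, the last with nonlinear predictors. These guarantees concern idealized sparsity criteria. Ours concern the continuous loss (1).

**Dictionary learning.** Gribonval & Schnass (2010) and Wu & Yu (2018) give local conditions for $\ell_1$ minimization with unit-norm atoms. Wang et al. (2020) prove uniqueness of the sharp local minimum and show by example that it need not be global. Dorrell (2026) derives necessary optimality conditions for the penalized loss. Other methods recover arbitrary invertible dictionaries through linear programming, preconditioning or volume normalization (Spielman et al., 2012; Sun et al., 2017; Hu & Huang, 2023). Those results do not apply to (1), and our negative results do not apply to those methods.

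**Unpenalized outer losses.** Differentiating through a Lasso underlies task-driven dictionary learning (Mairal et al., 2012). The closest analysis is by Tolooshams & Ba (2022), who show that backpropagating only the reconstruction error reduces bias. They assume an incoherent dictionary, nonzero coefficients bounded away from zero, and an initialization near the truth. Theorems 3.1 and 3.3 are global, and Theorem 3.2 needs no incoherence.

## 5 Conclusion

At small regularization, the bi-level Lasso counts active features in a metric set by their correlations. The count gives it global guarantees and local robustness. The metric prevents it from inheriting the full tolerance to dependence of the $L_{2,0}$ problem.

Our results concern the population squared loss, and how small $\lambda$ must be may depend on the model, including $m$. We do not know whether Theorem 3.1 holds for every $\lambda$, or whether a version of Theorem 3.3(i) holds for every $p<1$.

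# Appendix

## A Proofs of Section 2

Write $f=Wz$ and $r=f-\hat Wh$. The optimality conditions of the inner problem are
$$|\langle r,h_j\rangle|\le\lambda,\qquad \hat W_j\cdot\langle r,h_j\rangle=\lambda|\hat W_j|.\tag{3}$$
They imply that $r$ is the projection of $f$ onto $\lambda\mathcal C$, where $\mathcal C=\{v:|\langle v,h_j\rangle|\le1\ \forall j\}$. Thus $r$ is unique and 1-Lipschitz in $f$, and both $\|r\|$ and $\|f-r\|$ are at most $\|f\|$.

*Proof of Proposition 2.1.* The vector $v_\lambda=r/\lambda$ maximizes $\langle f,v\rangle-\lambda\|v\|^2/2$ over $\mathcal C$. Comparing optimality at two values of $\lambda$ shows that $\|v_\lambda\|$ is nondecreasing as $\lambda\downarrow0$.

If $z=Ah$, the certificate $v$ is the shortest maximizer of $\langle f,\cdot\rangle$ over $\mathcal C$. Comparing $v_\lambda$ with $v$ gives $\|v_\lambda\|\le\|v\|$ and $\langle f,v_\lambda\rangle\ge\langle f,v\rangle-\lambda\|v\|^2/2$. So $v_\lambda\to v$, and monotone convergence concludes.

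Otherwise, some $z_i$ lies outside the span of $h$. We assume throughout that $\mathbb EW^\top W\succ0$, which holds under the hypotheses of every result in Section 3. The expected squared distance from $f$ to that span is then a positive lower bound on $R_\lambda(h)$, independent of $\lambda$. ∎

**Lemma A.1.** Let $F\subseteq\mathbb R$ be closed and $\mathcal E=\{h:d(h)\in F\}$.

(a) $R_\lambda$ attains its minimum on $\mathcal E$, if $\mathcal E$ is nonempty.

(b) If $J>J(z)$ on $\mathcal E$, then $R_\lambda>R_\lambda(z)$ on $\mathcal E$ for all small $\lambda$.

(c) If $J(h')<J(z)$ for some $h'$, inner-Lasso is inconsistent.

*Proof.* The quantities $R_\lambda,J,d$ are invariant under isometries of $\mathcal H$ fixing $z$. We may therefore confine $h$ to a fixed finite-dimensional subspace, which makes $\mathcal E$ compact. Inner solutions are bounded uniformly in $h$, and their limits are again solutions. Hence $r$ is continuous in $h$, and so is $R_\lambda$ by dominated convergence. This proves (a).

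For (b), the compact sets $\mathcal E\cap\{R_\lambda\le\lambda^2J(z)\}$ decrease to the empty set as $\lambda\downarrow0$, so they are eventually empty. Moreover, $R_\lambda(z)\le\lambda^2J(z)$.

For (c), choose $\lambda_1$ with $R_{\lambda_1}(z)>\lambda_1^2J(h')$. By continuity, this inequality extends to some set $\{d\le\varepsilon\}$. On that set, $R_\lambda>\lambda^2J(h')\ge R_\lambda(h')$ for all $\lambda\le\lambda_1$. ∎

## B Proofs of Section 3

### B.1 Proof of Theorem 3.1

**Step 1: the minimizers of $J$.** Let $X,Y\in\mathbb R^k$ be jointly Gaussian and standard, with $\mathbb EXY^\top=\varrho I$ and $\varrho\ne0$. We claim that
$$\varrho\,\mathbb E\frac{X\cdot Y}{|X||Y|}>0.\tag{4}$$
This is clear if $|\varrho|=1$. Otherwise, $F(u)=\mathbb E|u+\sqrt{1-\varrho^2}Z|$ is convex and uniquely minimized at 0, and $\mathbb E[Y/|Y|\mid X]=\nabla F(\varrho X)$. The claim follows from $u\cdot\nabla F(u)\ge F(u)-F(0)>0$ for $u\neq0$.

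We have $J(z)=pm$. Let $z=Ah$, and let $I_S$ be the coordinate projection onto $S$. The certificate satisfies
$$\|v\|^2\ge\sum_{i\in S}|\langle v,z_i\rangle|^2=\sum_{j,l}(a_j^\top I_Sa_l)\,c_j\cdot c_l .$$
Whenever $I_Sa_j\ne0$, we have $c_j=Wa_j/|Wa_j|$ almost surely. By (4), each off-diagonal term has nonnegative mean given $S$. The rows of $A^{-1}$ are unit vectors, so Cauchy–Schwarz gives
$$J(h)\ge p\|A\|_F^2\ge p\,m^2/\|A^{-1}\|_F^2=pm .$$

Equality forces $A$ to be orthogonal. By (4), it also forces $A^\top I_SA$ to be diagonal for all $S\in\mathcal S$. Assumption 2 gives $e_ie_i^\top=\prod_{S\in\mathcal S:\,i\in S}I_S$, so $A^\top e_ie_i^\top A$ is diagonal. Each row of $A$ thus has a single nonzero entry. Hence $J(h)>J(z)$ whenever $d(h)>0$.

By Lemma A.1(b), it remains to show that $R_\lambda(h)>R_\lambda(z)$ whenever $\lambda$ and $\varepsilon=(\sum_j\|h_j-z_j\|^2)^{1/2}$ are both positive and small. The constants below depend only on the task distribution. Put $\delta=\min(\varepsilon,\lambda)$ and $q_j=\langle r,h_j\rangle$.

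**Step 2: cross terms.** Let $z_i^\perp$ be the component of $z_i$ orthogonal to the span of $h$. Then
$$R_\lambda(h)=kp\sum_i\|z_i^\perp\|^2+\sum_{j,l}(\Gamma^{-1})_{jl}\,\mathbb E\,q_j\cdot q_l,$$
where $(\Gamma^{-1})_{jj}\ge1$ and $\Gamma^{-1}=I+O(\varepsilon)$.

Let $\mathrm{clip}$ be the projection onto the ball of radius $\lambda$. By (3), $q_j=\mathrm{clip}(q_j+\hat W_j)$. Since $\|\hat W\|_F=O(\|W\|_F)$,
$$q_j+\hat W_j=\Big\langle f-\sum_{l\ne j}\hat W_lh_l,\ h_j\Big\rangle=W_j+O(\varepsilon\|W\|_F).$$
Thus $\mathbb E|q_j-\mathrm{clip}(W_j)|=O(\delta)$. Distinct clipped columns are uncorrelated, so $\mathbb E\,q_j\cdot q_l=O(\lambda\delta)$ for $j\ne l$. Therefore
$$R_\lambda(h)\ge kp\sum_i\|z_i^\perp\|^2+\sum_j\mathbb E|q_j|^2-O(\varepsilon\lambda\delta).\tag{5}$$

**Step 3: diagonal terms.** Let $r^{(j)}$ be the Lasso residual without feature $j$, and put $\phi_j=\langle r^{(j)},h_j\rangle$. If $|\phi_j|\le\lambda$, then $r=r^{(j)}$. Otherwise $\hat W_j\ne0$. In both cases, $|q_j|=\min(|\phi_j|,\lambda)$.

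Let $\Pi_j$ project onto the span of the other features. Put $n_j=h_j-\Pi_jh_j$ and $B_{ij}=\langle z_i,n_j\rangle$. Then
$$\phi_j=\sum_iB_{ij}W_i+\langle\Pi_jr^{(j)},\Pi_jh_j\rangle.\tag{6}$$
Both $\|\Pi_jh_j\|$ and $\|\Pi_jz_j\|$ are $O(\varepsilon)$, so $B_{jj}=1+O(\varepsilon^2)$. The vector $\Pi_jr^{(j)}$ has norm $O(\lambda)$ and is a 1-Lipschitz function of $\Pi_jf$. Hence the last term of (6) is $O(\varepsilon\lambda)$, and it is $O(\varepsilon^2)$-Lipschitz in $W_j$.

Fix the other columns. The map $W_j\mapsto\phi_j$ is the identity plus an $O(\varepsilon^2)$-Lipschitz map. It therefore has a zero $u$, and $|\phi_j|\ge(1-O(\varepsilon^2))|W_j-u|$. Among balls of a given radius, the centered one has the largest standard Gaussian measure (Anderson, 1955). Since $R_\lambda(z)=pm\,\mathbb E\min(|Z|,\lambda)^2$, we get
$$\sum_j\mathbb E\big[\mathbf 1_{j\in S}|q_j|^2\big]\ge R_\lambda(z)-O(\varepsilon^2\lambda^2).$$

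**Step 4: the cost of entanglement.** We have $z_i=z_i^\perp+\sum_jB_{ij}h_j/\|n_j\|^2$. Also, $\|z_i-h_i\|$ is at most $\sqrt2$ times the distance from $z_i$ to $\mathbb Rh_i$. So, for a constant $c>0$, either some $\|z_i^\perp\|\ge c\varepsilon$, or some $|B_{ij}|\ge c\varepsilon$ with $i\ne j$.

In the second case, condition on a support containing $i$ but not $j$. The sum in (6) is then Gaussian, with variance at least $c^2\varepsilon^2$ per coordinate. Thus $\mathbb E[\mathbf 1_{j\notin S}|q_j|^2]\ge c'\delta^2-O(\varepsilon^2\lambda^2)$ for some $c'>0$.

In either case, (5) and the identity $\varepsilon\lambda=\delta\max(\varepsilon,\lambda)$ give, for some $c''>0$,
$$R_\lambda(h)-R_\lambda(z)\ge\big(c''-O(\max(\varepsilon,\lambda))\big)\delta^2>0.\qquad∎$$

### B.2 Proof of Theorem 3.2

By Lemma A.1, it suffices to show that $J>J(z)$ on $\{0<d\le\varepsilon_0\}$ for some $\varepsilon_0$. Suppose instead that entangled encoders $h^n\to z$ satisfy $J(h^n)\le J(z)$. Then $z=A^nh^n$, where $A^n\to I$ and $A^n$ is not diagonal. After passing to a subsequence, $A^n_{ij}\ne0$ for a fixed pair $i\ne j$.

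Fix $W$, and let $C^n$ be optimal in (2) for $h^n$. Every limit point $C$ is admissible for $z$. So the lower limit of the optimal values is at least the optimal value for $z$.

Now let $W$ have the support $S$ given by Assumption 2 for $(i,j)$. By Assumption 1, almost surely $|c_j^n|=1$ for all $n$, and hence $|c_j|=1$. For $z$, the unique optimizer has columns $C_{:S}\Sigma_{SS}^{-1}\Sigma_{Sl}$ for $l\notin S$: these minimize (2) without the norm constraints, and their norms are below 1. Thus $C$ is not optimal, and the inequality is strict with positive probability.

Fatou's lemma gives $\liminf J(h^n)>J(z)$, a contradiction. ∎

### B.3 Technical lemmas for Theorem 3.3

From now on, tasks follow $\mathrm{BG}(p)$. Put $s=\operatorname{sign}(w)$, with $\operatorname{sign}0=0$. Let $M_S$ be $\Sigma_{SS}^{-1}$ padded with zeros, and let $\omega=1/(1-\mu)$.

**Lemma B.1.** If $\Omega$ is diagonally dominant, then $\|\Omega e_i\|_1\le2\omega$ and $\Omega\preceq2\omega I$. Moreover, $c^*=\Sigma M_Ss$ is admissible for $z$, and $J(z)=\mathbb E\operatorname{tr}M_S$.

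*Proof.* We have $1=(\Omega\Sigma)_{ii}\ge(1-\mu)\Omega_{ii}$, which gives the first two claims. The unique minimizer of $c^\top\Omega c$ subject only to $c_S=s_S$ is $c^*$, with value $s^\top M_Ss$. By diagonal dominance, this quadratic form is a nonnegative combination of terms $c_i^2$ and $(c_i\pm c_l)^2$. Clipping the entries to $[-1,1]$ cannot increase it, so $\|c^*\|_\infty\le1$. ∎

**Lemma B.2.** Suppose $\Sigma\succeq I/4$ and $\nu\le1/64$.

(a) For $i\notin T$, $\operatorname{tr}M_{T\cup\{i\}}\le\operatorname{tr}M_T+1+22\nu$.

(b) If $u$ is supported on $T$ and $|u|\le1$, then $u^\top M_T\arcsin(u)\ge0$, with $\arcsin$ taken entrywise.

*Proof.* (a) Let $\gamma=M_T\Sigma e_i$, so that $|\gamma|^2\le16\nu$. By block inversion, the increment is $(1+|\gamma|^2)/(1-\gamma^\top\Sigma e_i)$. This is at most $(1+16\nu)/(1-4\nu)\le1+22\nu$.

(b) Write $\arcsin u=u+q$ and $b=\|u\|_\infty$. Then $u\cdot q\ge0$ and $|q_i|\le|u_i|^3$. Since $\Sigma_{ii}=1$, we have $u^\top M_Tu\ge b^2$.

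If $b\le1/2$, then $q^\top M_Tq\le4b^4\le u^\top M_Tu$, and Cauchy–Schwarz concludes.

If $b>1/2$, use $|(M_T-I)e_i|\le4\sqrt\nu$ for $i\in T$. This gives $u^\top M_Tq\ge-4\sqrt\nu\|q\|_1\ge-b/2\ge-b^2$. ∎

For $a\in\mathbb R^m$, let $N(a)=\mathbb E|a_S|$. Up to scaling, this is the norm of Wu & Yu (2018), and $N(a)\ge p|a|$. Define $\psi_i(a)=\mathbb E[\operatorname{sign}(a\cdot w)a_is_i]$. Conditioning on $w_{-i}$ gives the first expression below, and Sheppard's arcsine formula gives the second:
$$\psi_i(a)=p|a_i|\,\mathbb P\Big(|a_iZ|>\Big|\sum_{l\ne i}a_lw_l\Big|\Big)=\frac2\pi\,\mathbb E\Big[\xi_i|a_i|\arcsin\frac{|a_i|}{|a_S|}\Big].\tag{7}$$

**Lemma B.3.** Let $p\le1/8$ and $D\subseteq[m]$, and put $\Psi=\sum_{l\in D}\psi_l+\frac12\sum_{l\notin D}\psi_l$. Suppose $a_D\ne0$, and let $i\in D$ maximize $|a_i|$. Write $t=|a_i|$, $a'=a-a_ie_i$ and $n=N(a')$. Then
$$pt-\tfrac2\pi pn\le\psi_i(a)\le pt,\qquad\sum_{l\ne i}\psi_l(a)\le n,\qquad\Psi(a)\ge p|a_D|+\frac n{100}.$$

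*Proof.* By (7), $\psi_i(a)=pt\big(1-\frac2\pi\mathbb E\arctan(|a'_S|/t)\big)$, which gives the first claim. The second follows from $\frac2\pi\arcsin u\le u$.

Let $X=|a_{S\cap D}|^2$ and $Y=|a_{S\setminus D}|^2$. Since $\arcsin u\ge u$,
$$\Psi(a)\ge\frac2\pi\,\mathbb E\frac{X+Y/2}{\sqrt{X+Y}}\ge\max\Big(\frac{N(a)}\pi,\ \frac2\pi\mathbb E\sqrt X\Big).\tag{8}$$
This bound holds for every vector. We prove the third claim by induction on the number of nonzero entries of $a_D$.

*Case $t\ge|a_D|/2$.* Restricting (7) to the event $i\notin S$ gives $\psi_l(a)\ge(1-p)\psi_l(a')$ for $l\ne i$. With the first claim and (8) applied to $a'$, this yields
$$\Psi(a)\ge pt+(1-3p)\Psi(a').$$
In this case $|a_D|\le t+|a'_D|/\sqrt3$. Also $p|a'_D|\le\Psi(a')$, by induction or trivially if $a'_D=0$. Hence $\Psi(a)-p|a_D|\ge(5/8-1/\sqrt3)\,n/\pi\ge n/100$.

*Case $t<|a_D|/2$.* Here $\mathbb EX=p|a_D|^2$ and $\mathbb EX^2\le p\big(p+\frac{1-p}4\big)|a_D|^4\le\frac{11}{32}p|a_D|^4$. Hölder's inequality gives $\mathbb E\sqrt X\ge(\mathbb EX)^{3/2}/(\mathbb EX^2)^{1/2}$. By (8), $\Psi(a)\ge1.08\,p|a_D|$. Thus $\Psi(a)-p|a_D|\ge0.07\,\Psi(a)\ge n/100$. ∎

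**Lemma B.4.** Let $c(w)\in[-1,1]$ equal $\operatorname{sign}(a\cdot w)$ whenever $a\cdot w\ne0$. Suppose $a_l\ne0$. Let $y=a\cdot w-a_lw_l$, and let $c^0$ be the value of $c$ when $w_l$ is set to zero. Then
$$\mathbb E[(p-\xi_l)c\mid w_{-l}]=p(1-p)\,c^0\,\mathbb P(|a_lZ|>|y|\mid y).$$
The absolute value of this quantity is at most $p$ and has mean at most $\psi_l(a)/|a_l|$.

*Proof.* The left side is $p(1-p)\big(c^0-\mathbb E_Z\operatorname{sign}(a_lZ+y)\big)$. The inner expectation equals $\operatorname{sign}(y)\,\mathbb P(|a_lZ|<|y|\mid y)$, and $c^0=\operatorname{sign}y$ if $y\neq0$. The bounds follow from (7). ∎

### B.4 Proof of Theorem 3.3(i)

Both sets of hypotheses give $\Sigma\succeq I/4$, the first by Lemma B.1. We show that every entangled $h$ satisfies
$$J(h)\ge\mathbb E\operatorname{tr}M_S+10^{-4}p^2.\tag{9}$$
Under diagonal dominance, Lemmas B.1 and A.1(b) then conclude.

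Under the alternative hypotheses, each $c_i^*$ with $i\notin S$ is, given $S$, a Rademacher sum with variance at most $16\nu$. By Hoeffding's inequality, $c^*$ is inadmissible with probability at most $2me^{-1/(32\nu)}$. On that event we use $c=s$, at cost at most $4m$. So $J(z)\le\mathbb E\operatorname{tr}M_S+8\cdot10^{-5}p^2$, and (9) again suffices.

**Step 1: block structure.** We may assume $z=Ah$. Call a column of $A$ *pure* if it has exactly one nonzero entry and that entry has absolute value at most 2. Permute and negate features so that the pure columns are $a_i=\alpha_ie_i$ for $i\in P$, with $0<\alpha_i\le2$.

Let $D=[m]\setminus P$ and $K=|D|$. Since $h$ is entangled, $K\ge1$. We have $z_D=A_{DD}h_D$, so $z_D$ and $h_D$ span the same space $V$. For $i\in P$,
$$z_i=\alpha_ih_i+g_i,\qquad g_i=\sum_{j\in D}A_{ij}h_j\in V.$$

Let $b_j$ be the rows of $A_{DD}^{-1}$, and let $Q=\Sigma_{DD}^{1/2}$. Then $b_j\cdot a_{l,D}=\mathbf 1_{j=l}$ and $|Qb_j|=1$. It follows that $|b_j|\le2$ and $|a_{j,D}|\ge1/2$.

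For $j\in D$, define the *peak* $i(j)\in D$ and the quantities $t_j,a_j',n_j$ as in Lemma B.3. Choose signs so that the peak entry is positive. We call the column

- *spread* if $|a'_j|\ge t_j/20$;
- *long* if $|a'_j|<t_j/20$ and $t_j>2$;
- *aligned* if $|a'_j|<t_j/20$ and $t_j\le2$.

Aligned columns have $t_j\ge2/5$. They also have $a_j'\ne0$, because they are not pure. Their peaks are distinct, since a peak shared by $j\neq l$ would give
$$1/t_j=b_j\cdot(a_{j,D}/t_j-a_{l,D}/t_l)\le1/5.$$

**Step 2: a test vector.** For an aligned column $j$ with peak $i$, set
$$\eta_i=\operatorname{sign}(a'_j\cdot w),\qquad\chi_i=(p-\xi_i)\eta_i,\qquad\pi_j=\mathbb P(\eta_i\ne0)\ge p.$$
The variable $\chi_i$ detects that feature $j$ is activated by factors other than $i$, however small $a'_j$ is. Put $\chi_i=0$ for the remaining $i\in D$, and $\pi_j=1$ for the remaining $j\in D$.

Let $T=S\cap P$, $\zeta=M_Ts$ and $\theta=1/4200$. Define $u=u_1+u_2+u_3$ by
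$$u_1=\sum_{i\in P}\zeta_iz_i,\qquad u_2=\sum_{i\in D}(s_i+\theta\chi_i)z_i,\qquad u_3=\frac12\sum_{i\in P}s_ig_i .$$
Let $v$ be the certificate and $c_j=\langle v,h_j\rangle$. We use the bound
$$J(h)\ge2\,\mathbb E\langle v,u\rangle-\mathbb E\|u\|^2.\tag{10}$$

**Step 3: the pure block.** Put $m_i=\mathbb E(M_T)_{ii}$. For $i\in T$ we have $1\le(M_T)_{ii}\le1/(1-4\nu)$, so $m_i\in[p,2p]$. Then
$$\mathbb E\langle v,u_1\rangle=\sum_{i\in P}\alpha_im_i+\sum_{j\in D}\mathbb E[c_j\,a_j\cdot\zeta].$$
Given $S$, the $j$-th term of the second sum vanishes if $a_{j,S}=0$. Otherwise it equals
$$\tfrac2\pi\,a_{j,T}^\top\Sigma_{TT}^{-1}\arcsin\big(a_{j,T}/|a_{j,S}|\big),$$
which is nonnegative by Lemma B.2(b).

Let $\varrho_i$ be the norm of the projection of $z_i$ onto $V$. Then $\sum_{i\in P}\varrho_i^2\le4\|\Sigma_{DP}\|_F^2\le4\nu K$. Moreover,
$$\alpha_i^2-1=\|z_i-g_i\|^2-1\ge\tfrac34\|g_i\|^2-4\varrho_i^2 .$$
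Multiplying by $2/(\alpha_i+1)\in[2/3,2]$ gives $2(\alpha_i-1)\ge\frac12\|g_i\|^2-8\varrho_i^2$. With $\Delta=\sum_{i\in P}\|g_i\|^2$, we obtain
$$2\,\mathbb E\langle v,u_1\rangle\ge2\,\mathbb E\operatorname{tr}M_T+\tfrac p2\Delta-64p\nu K.\tag{11}$$

**Step 4: the remaining columns.** We have $\mathbb E\langle v,u_2+u_3\rangle=\sum_{j\in D}L_j$, where
$$L_j=\Psi(a_j)+\theta\sum_{l\in D}A_{lj}\,\mathbb E[c_j\chi_l].$$
Since $\eta_l$ does not depend on $w_l$, Lemma B.4 gives $|A_{lj}\mathbb E[c_j\chi_l]|\le\psi_l(a_j)$. We claim that
$$L_j\ge p\,a_{j,D}\cdot Qb_j+\theta p\,\pi_j/3.\tag{12}$$
Each case below uses Lemma B.3 and $a_{j,D}\cdot Qb_j\le|a_{j,D}|$.

*Spread columns.* Here $pt_j\le20n_j$, so
$$L_j\ge p|a_{j,D}|+(1/100-21\theta)n_j=p|a_{j,D}|+n_j/200.$$
From $1/2\le|a_{j,D}|\le21|a'_j|$ we get $n_j\ge p/42$. Thus $n_j/200\ge\theta p/2$.

*Long columns.* Here $L_j\ge(1-\theta)pt_j$. The scalar inequality $|\sqrt y-1|\le|y-1|$ implies $|(Q-I)e_i|\le\sqrt\nu$. Also $|(Q-I)b_j|\le3$. Hence
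$$a_{j,D}\cdot Qb_j=1+a_{j,D}\cdot(Q-I)b_j\le1+2\sqrt\nu\,t_j+3t_j/20\le0.9\,t_j,$$
which gives (12).

*Aligned columns.* For the peak $i$, Lemma B.4 gives
$$A_{ij}\mathbb E[c_j\chi_i]=(1-p)\big(\psi_i(a_j)-pt_j(1-\pi_j)\big)\ge p\pi_j/3-n_j .$$
The other indices contribute at least $-n_j$. Since $2\theta\le1/100$, (12) follows.

Now $\sum_ja_{j,D}\cdot Qb_j=\operatorname{tr}Q$. The inequality $\sqrt y\ge1+\frac{y-1}2-\frac{(y-1)^2}2$ gives $\operatorname{tr}Q\ge K(1-\nu/2)$. Therefore
$$2\,\mathbb E\langle v,u_2+u_3\rangle\ge2pK-p\nu K+\tfrac23\theta p\sum_j\pi_j.\tag{13}$$

**Step 5: the norm of the test vector.** Let $i\ne l$ be peaks of aligned columns, with $i=i(j)$. Given all weights other than $w_i$ and $w_l$, the factors $(p-\xi_l)\eta_i$ and $(p-\xi_i)\eta_l$ are independent. Applying Lemma B.4 to each gives
$$|\mathbb E\chi_i\chi_l|\le p\,|\mathbb E\eta_is_l|.$$
By Bessel's inequality, $\sum_l(\mathbb E\eta_is_l)^2\le p\pi_j\le\pi_j^2$. Consequently,
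$$\sum_{l\ne i}|\Sigma_{il}\,\mathbb E\chi_i\chi_l|\le p\sqrt\nu\,\pi_j.$$
We also have $\mathbb E\chi_i^2\le p\pi_j$, and $\mathbb E\chi_is_l=0$ for every $l$. It follows that
$$\mathbb E\|u_2\|^2\le pK+2\theta^2p\sum_j\pi_j .$$

The vector $u_2$ has mean zero given $w_P$, so it is uncorrelated with $u_1+u_3$. Next, $\mathbb E\|u_1\|^2=\mathbb E\operatorname{tr}M_T$ and $\mathbb E\|u_3\|^2=p\Delta/4$. Since $u_3\in V$,
$$2\,\mathbb E\langle u_1,u_3\rangle\le\mathbb E\|u_3\|^2+4\,\mathbb E\|\Sigma_{DT}\Sigma_{TT}^{-1}\|_F^2\le p\Delta/4+64p\nu K .$$
Altogether,
$$\mathbb E\|u\|^2\le\mathbb E\operatorname{tr}M_T+pK+\tfrac p2\Delta+64p\nu K+2\theta^2p\sum_j\pi_j.\tag{14}$$

**Step 6: conclusion.** Insert (11), (13) and (14) into (10). The terms in $\Delta$ cancel, and $\pi_j\ge p$, so
$$J(h)\ge\mathbb E\operatorname{tr}M_T+pK+\tfrac\theta2p^2K-129p\nu K .$$
By Lemma B.2(a), $\mathbb E\operatorname{tr}M_S\le\mathbb E\operatorname{tr}M_T+pK(1+22\nu)$. Hence
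$$J(h)-\mathbb E\operatorname{tr}M_S\ge pK\,(p/8400-151\nu),$$
which implies (9). ∎

### B.5 Proof of Theorem 3.3(ii) and Corollary 3.4

Assume the first row of $\Sigma$ attains $\nu$, and let $\tau=p/(4\omega)$. Set $h_1=z_1$ and $\alpha_1=1$. For $i\ge2$, set
$$h_i=(z_i-\tau\Sigma_{i1}z_1)/\alpha_i,\qquad\alpha_i=\sqrt{1-(2\tau-\tau^2)\Sigma_{i1}^2}.$$
The numbers $\delta_i=1-\alpha_i$ satisfy $0\le\delta_i\le2\tau$ and $\sum_i\delta_i\ge\tau\nu/2$. The columns of $A$ are $a_1=(1-\tau)e_1+\tau\Sigma e_1$ and $a_i=\alpha_ie_i$ for $i\ge2$.

Choose any admissible $c_1$, and let $c_i=c_i^*$ for $i\ge2$. The cost in (2) is $(Ac)^\top\Omega(Ac)$. With $\odot$ the entrywise product,
$$Ac=\alpha\odot c^*+y,\qquad y=c_1a_1-c_1^*e_1 .$$
By Lemma B.1, $\|y\|_\infty\le2$ and $\|\Omega y\|_1\le5\omega$. So the terms involving $y$ contribute at most $20\omega$.

Since $\mathbb E[c_i^*(\Omega c^*)_i]=\mathbb E(M_S)_{ii}\ge p$, expanding the remaining term gives
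$$J(h)-J(z)\le20\omega-2p\sum_i\delta_i+2\omega\sum_i\delta_i^2\le20\omega-\frac{p^2\nu}{8\omega}<0 .$$
Lemma A.1(c) concludes. ∎

*Proof of Corollary 3.4.* Here $\nu=(m-1)\rho^2$ and $\mu=\rho$. Theorem 3.3 gives the first claim, and it gives the second when $\rho\le1-p/2$.

For any $p$ and $\rho$, the matrix $\Sigma_{SS}$ has at least $|S|-1$ eigenvalues equal to $1-\rho$. Hence $J(z)\ge(pm-1)/(1-\rho)$, whereas $J(\Sigma^{-1/2}z)\le m$. The first bound exceeds $m$ when $\rho>1-p+1/m$, and then Lemma A.1(c) applies. This covers the remaining case, in which $m\ge2/p$. It also covers the example $m=6$, $p=1/2$, $\rho>2/3$. ∎

### B.6 Proof of Proposition 3.5

If $z=Ah$, the outer-Lasso loss is $\lambda\sqrt{2/\pi}\sum_jN(a_j)$, up to an additive constant. For disentangled encoders, the sum equals $pm$.

Put $n=m-1$ and $L=\|\sum_{i\ge2}z_i\|\sim n\sqrt\rho$. Define
$$h_1=\frac1\beta\Big(z_1+\frac1L\sum_{i\ge2}z_i\Big),\qquad h_i=\frac{z_i-th_1}{\alpha}\quad(i\ge2),$$
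where $\beta\to\sqrt2$ normalizes $h_1$, $t=\langle z_i,h_1\rangle\sim\sqrt{\rho/2}$, and $\alpha=\sqrt{1-t^2}$. The columns of $A$ are
$$a_1=(\beta-nt/L)e_1+t\sum_{i\ge2}e_i,\qquad a_i=\alpha(e_i-e_1/L)\quad(i\ge2).$$
By the triangle inequality,
$$\sum_jN(a_j)\le np\alpha+\frac{np}L+t\sqrt n+O(1)\le pm-(1+o(1))\frac{pm\rho}4+O\big(\rho^{-1/2}+\sqrt{m\rho}\big).$$
Since $m\rho^{3/2}\to\infty$, this is eventually below $pm$. ∎
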